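# ONE FORECAST FOR ALL CONVEX ROBUST LOSSES: OPTIMAL RATES UNDER HEAVY-TAILED NOISE AND COVARIATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training with a fixed Lipschitz loss yields oracle inequalities that do not depend on the noise. We ask whether these guarantees survive when the loss is chosen after training. The learner issues one forecast of the response distribution, and each user derives from it the best prediction for their own convex Lipschitz loss. For norm-constrained neural networks, we determine the minimax rate of this problem up to logarithmic factors, for all moment orders of the covariates and the noise. With bounded data, one forecast serves all losses at the single-loss rate $n^{-1/2}$. With heavy-tailed noise, this is impossible. The optimal rate is $n^{-3/7}$ when covariates and noise have finite variance, and $n^{-1/3}$ when the noise is unrestricted, although retraining for each loss attains $n^{-1/2}$ in both cases. The lower bound holds for every method that outputs a predictive distribution or an ensemble of them.

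## 1 INTRODUCTION

Robust regression offers many losses, and the right one is rarely known at training time. Huber thresholds, quantile levels and evaluation criteria all vary between users. Anonymous (2027) gives two guarantees in this setting. For each fixed Lipschitz loss, empirical risk minimization over norm-constrained networks has excess risk of order $n^{-(p-1)/p}$ if the covariates have $p\in(1,2]$ moments, whatever the noise. Moreover, a network trained with one loss can be evaluated under another, at the price of the gap between the two.

The usual way to avoid that gap is to fit a predictive distribution and minimize the expected loss under it afterwards. Distributional regression, Bayesian prediction and conditional generative models all work this way. A forecast whose induced predictions compete with a class $\mathcal F$ under every loss in a family is called an *omnipredictor* (Gopalan et al., 2022). We determine the statistical cost of omniprediction for convex robust losses. We make three contributions.

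1. *The minimax rate.* With $p$ covariate moments and $q$ noise moments, the optimal rate for neural networks is $n^{-\alpha(p,q)}$ up to logarithms. The exponent is explicit and has three regimes (Theorem 1).
2. *An oracle inequality for all losses at once.* For a general bounded class, the regret is bounded by its Rademacher complexity plus $\sqrt{K/n}+\mathbb P(|y|>K)/K$, up to logarithms, where $K$ is a tuning parameter (Theorem 2). Bounded responses therefore incur no polynomial cost.
3. *A separation between forecasting and retraining.* The tradeoff in $K$ is unavoidable (Theorem 3). In contrast, retraining stays noise-agnostic, even uniformly over the losses (Proposition 1).

**Literature comparison.** For binary labels, randomized omnipredictors for broad loss families need essentially no more samples than a single loss does (Okoroafor et al., 2025; see also Gibbs & Tibshirani, 2025). Finitely many labels are treated by Hu et al. (2026) and in arXiv:2612.32399.

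The closest results concern responses in $[0,1]$. Gopalan et al. (2024) handle convex Lipschitz losses with bounds exponential in a power of $1/\varepsilon$. Lu et al. (2025) obtain polynomial bounds for Lipschitz losses. Their losses need not be functions of the residual, and their discretizations cost additional powers of $1/\varepsilon$. For convex losses of the residual, we obtain the optimal order $\widetilde O(\varepsilon^{-2})$, and we determine how it changes for unbounded responses. Tang et al. (2025) prove a dimension-dependent lower bound for verifying decision calibration. Our lower bound concerns the regret itself and does not require calibrated forecasts.

Our upper bound uses several known ideas. These are the regret decomposition of Gopalan et al. (2023), decision calibration (Zhao et al., 2021), defensive forecasting (Vovk et al., 2005), random perturbation of decisions (Hannan, 1957), and chaining of experts (Cesa-Bianchi & Lugosi, 1999). The main new ingredients are an entropy bound for the *actions* induced by convex losses (Lemma 2) and the lower-bound construction.

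## 2 Setup

**Data and losses.** The data are $n\ge4$ i.i.d. copies of $(y,x)\in\mathbb R\times\mathbb R^d$. We write $E_{y,x}$ for expectation over an independent copy and $\mathbb E$ for expectation over all randomness. The class $\mathcal F$ has a known integrable envelope $r$, so $|f(x)|\le r(x)$ for all $f\in\mathcal F$. The letters $c,C$ denote positive constants, which are universal unless stated otherwise.

Let $\mathcal H$ be the set of all convex $1$-Lipschitz functions $h:\mathbb R\to\mathbb R$. Up to scaling, it contains the absolute, Huber, Charbonnier and quantile losses. The right derivative $\psi$ of $h$ is nondecreasing, and

$$L_h(y,u):=h(y-u)-h(y)=-\int_0^u\psi(y-v)\,dv .$$

This difference is bounded by $|u|$ and extends continuously to $y=\pm\infty$.

**Forecasts and regret.** A *forecast* assigns to each $x$ a probability measure $\nu_\omega(x)$ on $[-\infty,\infty]$. The random index $\omega$ allows for ensembles. The *Bayes action* $u_h(\nu,x)$ is the smallest minimizer of $\int L_h(z,u)\,\nu(dz)$ over $|u|\le r(x)$. By convexity,

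$$u_h(\nu,x)=-r(x)+\int_{-r(x)}^{r(x)}\mathbf 1\Big\{\int\psi(z-v)\,\nu(dz)>0\Big\}\,dv, \tag{1}$$

and the indicator is nonincreasing in $v$. A user with loss $h$ predicts

$$\widehat f_h(x):=E_\omega\big[u_h(\nu_\omega(x),x)\big].$$

**Definition 1** (Regret). *The regret of a forecast is*

$$\mathrm{Reg}:=\sup_{h\in\mathcal H}\ \sup_{f\in\mathcal F}\ E_{y,x}\big[h(y-\widehat f_h(x))-h(y-f(x))\big].$$

A *procedure* is any possibly randomized map from data to forecasts. Our upper bounds also hold when the user draws one $\omega$ instead of averaging. By Jensen's inequality, the lower bounds for convex losses then hold as well.

**Definition 2** (Rademacher complexity). *With independent uniform signs $\epsilon_i$, let*

$$\overline{\mathfrak R}_n:=\sup_{x_1,\dots,x_n}\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\epsilon_if(x_i)\Big|.$$

**Remark 1** (Measurability). *We take $\mathcal F$ to be pointwise measurable and choose its nets from a countable dense subclass. The fixed points in Lemma 1 can be chosen measurably by the Kuratowski–Ryll-Nardzewski theorem. Probability spaces are completed, so that suprema over $\mathcal H$ are measurable.*

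**Feedforward neural networks.** For depth $\ell\ge1$ and arbitrary widths, the network class consists of the functions

$$f_\Theta(x)=\Theta^\ell\mathfrak a^\ell\big[\Theta^{\ell-1}\cdots\mathfrak a^1[\Theta^0x]\big],\qquad\max_j\|\Theta^j\|_F\le1 .$$

The activations act coordinatewise and are $1$-Lipschitz and positively homogeneous. The envelope is $r(x)=\|x\|_2$.

For $p\in(1,\infty)$ and $q\in[0,\infty)$, let $\mathcal P(p,q)$ be the set of distributions satisfying

$$E_{y,x}\|x\|_2^p\le1\qquad\text{and}\qquad E_{y,x}|y-f^*(x)|^q\le1\ \text{ for some }f^*\in\mathcal F .$$

The value $q=0$ places no condition on the noise. We never assume that the noise is centered or independent of $x$.

## 3 Main Results

### 3.1 Robust deep learning for all losses at once

Define

$$\alpha(p,q):=\begin{cases}\min\Big\{\dfrac{p-1}{p},\ \dfrac{q+1}{2q+3}\Big\},&q\ge p,\\[3mm]\min\Big\{\dfrac{p-1}{p},\ \dfrac{q+1}{2q+3},\ \dfrac{pq+p-2q}{pq+3p-3q}\Big\},&q<p.\end{cases}$$

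**Theorem 1** (Minimax rate). *Let $\mathcal F$ be the network class. There is a procedure such that*

$$\sup_{\mathcal P(p,q)}\mathbb E[\mathrm{Reg}]\le C\sqrt\ell\;n^{-\alpha(p,q)}\log^3n .$$

*For ReLU activations and $d\ge\log_2n+6$, every procedure satisfies*

$$\sup_{\mathcal P(p,q)}\mathbb E[\mathrm{Reg}]\ge c\,n^{-\alpha(p,q)}/\log^3n .$$

*The constants depend only on $p$ and $q$.*

The first term in $\alpha$ is the price of heavy-tailed covariates, which a single loss already pays. The second is the price of heavy-tailed noise. The third arises when large noise occurs at large covariates. The table compares the exponent with that of retraining for each loss.

| Assumptions | Retraining | One forecast |
|---|---|---|
| Bounded covariates and responses | $1/2$ | $1/2$ |
| $p=q=2$ | $1/2$ | $3/7$ |
| $p\ge2$, arbitrary noise | $1/2$ | $1/3$ |
| $p\le3/2$, arbitrary noise | $(p-1)/p$ | $(p-1)/p$ |

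The first row is the following consequence of Theorem 2 below.

**Corollary 1** (Bounded data). *Let $\mathcal F$ be the network class, and suppose that $\|x\|_2\le1$ and $|y|\le1$ almost surely. For every $t\in(0,1)$, there is a procedure such that, with probability at least $1-t$,*

$$\mathrm{Reg}\le C\,\frac{\sqrt\ell\,\log^2n+\sqrt{\log(1/t)}}{\sqrt n}.$$

### 3.2 Oracle inequalities for general classes

**Theorem 2** (Oracle inequality for one forecast). *Suppose that $r\le1$. For every integer $K\ge1$ and every $t\in(0,1)$, there is a procedure such that, under any distribution, with probability at least $1-t$,*

$$\mathrm{Reg}\le C\left(\Big(\overline{\mathfrak R}_n+\frac1{\sqrt n}\Big)\log^2n+\sqrt{\frac{K\log n+\log(1/t)}{n}}+\frac{\mathbb P(|y|>K)}{K}\right).$$

A union bound over a net of losses cannot give this result. On a bounded interval, $\mathcal H$ has entropy of order $\varepsilon^{-1/2}$, which would lead to the rate $n^{-2/5}$. We chain over Bayes actions instead. Moving the kinks of a convex loss by at most $\delta$ moves its Bayes action by at most $\delta$, for every forecast. At resolution $\delta$, the part of the loss within $[-K,K]$ therefore has only $O(K/\delta)$ relevant parameters. A small random perturbation of the forecast controls the part outside this interval and produces the last term.

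The dependence on the noise is not caused by the supremum over losses. Let $\mathrm{Reg}^{\mathrm{ERM}}$ be the quantity in Definition 1 when each $\widehat f_h$ is an empirical-risk minimizer over $\mathcal F$ for its own loss $h$, assumed to exist.

**Proposition 1** (Retraining is noise-agnostic). *If $r\le1$, then*

$$\mathbb E[\mathrm{Reg}^{\mathrm{ERM}}]\le C\big(\overline{\mathfrak R}_n+\sqrt{\log(n)/n}\big).$$

*For the network class and any distribution in $\mathcal P(p,0)$,*

$$\mathbb E[\mathrm{Reg}^{\mathrm{ERM}}]\le C_p\sqrt\ell\;n^{-\min\{1/2,\,(p-1)/p\}}\log^{3/2}n .$$

### 3.3 Lipschitz truncation after training

Let $h$ be even, convex and continuously differentiable, but possibly not Lipschitz. Examples are the power losses of order above one and the Barron losses with shape parameter in $(1,2]$. Following Anonymous (2027), let $h_\tau$ agree with $h$ on $[-\tau,\tau]$ and continue along the tangent lines outside.

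**Corollary 2** (All targets and all truncation levels). *Every forecast satisfies, simultaneously for all such $h$, all $\tau>0$ and all $f\in\mathcal F$,*

$$E_{y,x}\big[h(y-\widehat f_{h_\tau}(x))-h(y-f(x))\big]\le h'(\tau)\,\mathrm{Reg}+2E_{y,x}\Big[r(x)\big(h'(|y|+r(x))-h'(\tau)\big)_+\Big],$$

*whenever the right-hand side is finite.*

Thus both the target loss and its truncation level can be chosen without refitting.

## 4 Optimality and limits

The lower bound only requires the class to correlate with many uncorrelated sign patterns.

**Definition 3** (Rich classes). *The class $\mathcal F$ is $(K,R,\gamma)$-rich if there are distinct points $\bar x_0,\dots,\bar x_K$, a random vector $\sigma\in\{-1,1\}^K$ and a random $f_\sigma\in\mathcal F$ such that $r(\bar x_0)=0$, $\mathbb E\sigma=0$, $\mathbb E\sigma\sigma^\top=I$, and*

$$r(\bar x_s)=R,\qquad\mathbb E[\sigma_sf_\sigma(\bar x_s)]\ge\gamma R\qquad\text{for }s=1,\dots,K.$$

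For example, take $K$ columns of a Hadamard matrix of order less than $2K$. Its rows and their negatives give a $(K,1,1)$-rich class with at most $4K$ functions. Lemma 4 shows that single ReLU units are rich with $\gamma$ of order $\log^{-3/2}(2K)$.

**Theorem 3** (Lower bound for all forecasts). *Let $\mathcal F$ be $(K,R,\gamma)$-rich, $\pi\in(0,1]$ and $m\in(0,1/2]$. For every procedure, there is a distribution with*

$$\mathbb P\big((y,x)=(0,\bar x_0)\big)=1-\pi,\qquad\mathbb P(x=\bar x_s)=\pi/K\quad(1\le s\le K),$$

$$\mathbb P(|y|>2R)=\pi m,\qquad|y|\le10KR,$$

*such that*

$$\mathbb E[\mathrm{Reg}]\ge c\,\gamma^2\pi R\,\min\Big\{\sqrt{\frac K{n\pi}},\ \frac mK\Big\}.$$

*This remains true when $\mathcal H$ is restricted to even losses.*

For $\pi=R=1$, the two terms are those that compete in Theorem 2.

The obstruction is the linearity in $\psi$ inside (1). In the construction, the learner makes an unavoidable estimation error at each of $K$ inputs. Rare large responses allow the loss to assign a separate weight to each input. We choose these weights so that a weak signal is hidden among the estimation errors. Retraining finds the signal by searching over $\mathcal F$. A forecast must fix its linear functionals before seeing the loss, and in every such functional the errors typically dominate the signal.

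Without a condition on the noise, the family $\mathcal H$ cannot be enlarged to all Lipschitz losses.

**Proposition 2** (Nonconvex losses). *Let $\mathcal F$ consist of the constants $\pm1$, with $r\equiv1$. Replace $\mathcal H$ by all $1$-Lipschitz losses that are affine near $\pm\infty$. Then, for every $n$ and every procedure, the supremum of $\mathbb E[\mathrm{Reg}]$ over all distributions equals the trivial bound $2$.*

## 5 Conclusion

For bounded data, one forecast can replace retraining for all convex Lipschitz losses at a logarithmic cost. For heavy-tailed noise, the cost can be polynomial, and Theorem 1 gives its exact exponent. The results are statistical: our procedure uses exponentially large nets and fixed-point computations. Efficient algorithms, the exact logarithmic factors, and intermediate families of nonconvex losses remain open.

## A Proofs

### A.1 Proof of Theorem 2

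We need three lemmas. Let $\mathcal Y\subset\mathbb R$ be finite, and let $\Delta$ be the simplex of probability measures on $\mathcal Y$. A *test* is a measurable function $g(x,\mu,y)$ on $\mathbb R^d\times\Delta\times\mathcal Y$ that is continuous in $\mu$ and satisfies $\sum_y\mu(y)g(x,\mu,y)=0$.

**Lemma 1** (Defensive forecasting with chaining). *Let $\mathcal G$ be a class of tests bounded by $2$. For $s=0,\dots,S$, let $\mathcal G_s\subset\mathcal G$ be a finite $2^{-s}$-net in the supremum norm. From $N$ i.i.d. observations with responses in $\mathcal Y$, one can construct maps $\mu_1,\dots,\mu_N:\mathbb R^d\to\Delta$ such that, with probability at least $1-t$,*

$$\sup_{g\in\mathcal G}\frac1N\sum_{i=1}^NE_{y,x}\,g(x,\mu_i(x),y)\le2^{-S}+8\sum_{s=0}^S2^{-s}\sqrt{\frac{\log(2^{s+1}|\mathcal G_s|/t)}N}.$$

*Proof.* We first show that every test $G$ and every $x$ admit a $\mu$ with $G(x,\mu,y)\le0$ for all $y$. By Brouwer's theorem, the map

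$$\mu\mapsto\frac{\mu+G(x,\mu,\cdot)_+}{1+\sum_yG(x,\mu,y)_+}$$

has a fixed point. There, $G(x,\mu,y)_+=\mu(y)\sum_zG(x,\mu,z)_+$. If this sum were positive, $G$ would be positive on the support of $\mu$, contradicting its zero mean. Hence the sum vanishes.

The *links* of level $0$ are the elements of $\mathcal G_0$. The links of level $s\ge1$ are the differences between each element of $\mathcal G_s$ and a fixed nearest element of $\mathcal G_{s-1}$. A link $g_j$ of level $s$ is a test bounded by $b_j:=2^{1-s}$. Give it weight $\beta_j:=2^{-s-1}/|\mathcal G_s|$, so that $\sum_j\beta_j\le1$, and put $\Lambda_j:=\log(1/(\beta_jt))$.

Each $g\in\mathcal G$ is within $2^{-S}$ of a sum of one link per level. It therefore suffices to prove, simultaneously for all $j$,

$$\frac1N\sum_iE_{y,x}\,g_j(x,\mu_i(x),y)\le4b_j\sqrt{\Lambda_j/N}. \tag{2}$$

This is trivial if $\Lambda_j>N/4$, so we discard such links. For the others, set

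$$\lambda_j:=\frac{\sqrt{\Lambda_j/N}}{b_j},\qquad Z_{ij}:=\lambda_jg_j(x_i,\mu_i(x_i),y_i),\qquad W_{ij}:=\beta_j\prod_{k\le i}(1+Z_{kj}).$$

Note that $|Z_{ij}|\le\sqrt{\Lambda_j/N}\le1/2$. Define $\mu_i(x)$ recursively by applying the first paragraph to the test $\sum_jW_{i-1,j}\lambda_jg_j$. Then $\sum_jW_{ij}$ is nonincreasing in $i$, and consequently

$$\prod_{i\le N}(1+Z_{ij})\le1/\beta_j. \tag{3}$$

Let $\bar Z_{ij}$ be the conditional mean of $Z_{ij}$ given the first $i-1$ observations. Since $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$, the variable

$$M_j:=\prod_{i\le N}(1+Z_{ij})^{-1}\exp\big(\bar Z_{ij}-2\Lambda_j/N\big)$$

has mean at most one. By Markov's inequality, $\sum_j\beta_jM_j\le1/t$ with probability at least $1-t$. On this event, (3) gives $\sum_i\bar Z_{ij}\le4\Lambda_j$ for every $j$. Dividing by $N\lambda_j$ proves (2). □

Now suppose that $|\mathcal Y|\le n$ and $K\le n$. For a distribution function $\Phi$ and $b\in(0,1)$, define

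$$w(\mu):=\frac{\mu\{|z|>K\}}K+\frac1n,\qquad Q_{\Phi,b}(\mu,v):=\mathrm{clip}_{[0,1]}\left(1-b+\frac{\int\Phi(z-v)\,\mu(dz)-b}{w(\mu)}\right). \tag{4}$$

This will be the probability that a perturbed Bayes action exceeds $v$. It is continuous in $\mu$ and nonincreasing in $v\in\mathbb R$.

**Lemma 2** (Entropy of Bayes actions). *For $\delta\in(0,1]$, the functions $Q_{\Phi,b}$ can be split into at most $\exp\big(CK\delta^{-1}\log(n/\delta)\big)$ groups such that any $Q,Q'$ in the same group satisfy*

$$\sup_{\mu\in\Delta}\int_{-1}^1|Q(\mu,v)-Q'(\mu,v)|\,dv\le8\delta .$$

*Proof.* Let $\Phi_\delta(z):=\Phi(\delta\lfloor z/\delta\rfloor)$. Then $\Phi(z-\delta)\le\Phi_\delta(z)\le\Phi(z)$, and so

$$Q_{\Phi,b}(\mu,v+\delta)\le Q_{\Phi_\delta,b}(\mu,v)\le Q_{\Phi,b}(\mu,v).$$

Integrating over $v$ shows that replacing $\Phi$ by $\Phi_\delta$ costs at most $\delta$.

For $|v|\le1$, the function $Q_{\Phi_\delta,b}$ depends on $\Phi$ only through its values on

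$$\mathcal Z:=\delta\mathbb Z\cap\bigcup_{y\in\mathcal Y}[y-2,y+1],\qquad|\mathcal Z|\le4n/\delta .$$

Group the pairs $(\Phi,b)$ according to three records:

- the number $b$, rounded down to a multiple of $\delta/n$;
- the values $\Phi(z)$ for $z\in\mathcal Z$ with $|z|\le K+2$, rounded down to multiples of $\delta/n$;
- the remaining values on $\mathcal Z$, rounded down to multiples of $\delta/K$.

The first two records contain at most $1+7K/\delta$ numbers, each with at most $n/\delta+1$ possible values. The third is a nondecreasing sequence with at most $K/\delta+1$ levels, so it has at most $(|\mathcal Z|+1)^{K/\delta+1}$ possibilities. This gives the stated count.

Within one group, the integrals $\int\Phi_\delta(z-v)\,\mu(dz)$ differ by at most

$$\frac\delta n+\mu\{|z|>K\}\,\frac\delta K=\delta\,w(\mu).$$

Since $w\ge1/n$, the arguments of the clip in (4) differ by at most $3\delta$. Integration gives $6\delta$, and the two replacements of $\Phi$ by $\Phi_\delta$ add $2\delta$. □

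Put $N:=\lfloor n/2\rfloor$. Let $\mathcal N(\delta)$ be the largest $\ell_\infty$ covering number of $\mathcal F$ on $n$ points. By Lemma 5 in Appendix B,

$$\log\mathcal N(\delta)\le V/\delta^2\quad\text{for }\tfrac1{16n}\le\delta\le1,\qquad V:=C\big(1+n\overline{\mathfrak R}_n^2\big)\log^2n .$$

**Lemma 3** (A finite proxy for the class). *Suppose that $V<n$. From $N$ i.i.d. inputs, one can construct a finite class $\widetilde{\mathcal F}$ with envelope $r$ whose supremum-norm entropy at every scale $\delta\le1$ is at most $CV/\delta^2$. With probability at least $1-t$, every $f\in\mathcal F$ has an $\tilde f\in\widetilde{\mathcal F}$ with*

$$E_{y,x}|f(x)-\tilde f(x)|\le C\Big(\sqrt{V/n}+\log(2/t)/n\Big).$$

*Proof.* Let $\delta_s:=2^{-s}$ and $S:=\lceil\frac12\log_2(n/V)\rceil$. For $1\le s\le S$, take a $\delta_s$-net $\mathcal F_s\subset\mathcal F$ in the maximum norm on the sample, with $\log|\mathcal F_s|\le CV4^s$.

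For any choice of $f_s\in\mathcal F_s$, define

$$\tilde f_0:=0,\qquad\tilde f_s:=\tilde f_{s-1}+\mathrm{clip}_{[-6\delta_s,6\delta_s]}(f_s-\tilde f_{s-1}).$$

Let $\widetilde{\mathcal F}$ consist of all resulting functions $\tilde f_S$. Each $\tilde f_s(x)$ lies between $\tilde f_{s-1}(x)$ and $f_s(x)$, so the envelope is preserved. Moreover, $\|\tilde f_S-\tilde f_s\|_\infty\le6\delta_s$, and there are at most $\exp(CV4^s)$ possible functions $\tilde f_s$. This proves the entropy bound.

Given $f$, choose $f_s$ to be its approximation in $\mathcal F_s$. Apply Lemma 6 at each level with failure probability $2^{-s}t$. With probability at least $1-t$, for all $f$ and $s$,

$$P_x\big(|f-f_s|>2\delta_s\big)\le C\big(V4^s+\log(2/t)\big)/n .$$

Fix $x$. As long as $|f(x)-f_j(x)|\le2\delta_j$ for all $j\le s$, no clipping occurs and $\tilde f_s(x)=f_s(x)$. If this condition first fails at level $s$, then

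$$|f(x)-\tilde f_S(x)|\le2\delta_{s-1}+\sum_{j\ge s}6\delta_j\le16\delta_s .$$

Therefore

$$E_{y,x}|f-\tilde f_S|\le2\delta_S+\frac Cn\sum_{s=1}^S\delta_s\big(V4^s+\log(2/t)\big),$$

which gives the claim. □

*Proof of Theorem 2.* Since $\mathrm{Reg}\le2$, we may assume that $K\le n$, $V<n$ and $\log(2/t)\le n$.

*Rounding the responses.* Let $\mathcal Y$ be the set of the first $N$ responses. Let $\bar y$ be the largest element of $\mathcal Y$ not exceeding $y$, or $\min\mathcal Y$ if there is none. Let $\zeta$ be the largest probability that $y$ assigns to a connected component of $\mathbb R\setminus\mathcal Y$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\zeta\le C\sqrt{\log(2/t)/n}$ with probability at least $1-t/3$.

For each threshold $a$, the indicators $\mathbf 1\{y\ge a\}$ and $\mathbf 1\{\bar y\ge a\}$ differ only within one such component. Since $\psi$ has total variation at most $2$,

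$$E_{y,x}\int_{-1}^1|\psi(y-v)-\psi(\bar y-v)|\,dv\le4\zeta,\qquad P(|\bar y|>K)\le P(|y|>K)+2\zeta . \tag{5}$$

We use the first $N$ inputs to construct $\widetilde{\mathcal F}$ by Lemma 3, with failure probability $t/3$.

*The tests.* For $a\in\mathbb R$ and a function $Q$ with values in $[0,1]$, put

$$G_{Q,a}(x,\mu,y):=\int_{-r(x)}^{r(x)}Q(x,\mu,v)\big(\mu\{z:z-v\ge a\}-\mathbf 1\{y-v\ge a\}\big)\,dv .$$

Let $\mathcal G$ contain all $\pm G_{Q,a}$, where $Q=Q_{\Phi,b}$ or $Q=\mathbf 1\{v<\tilde f(x)\}$ with $\tilde f\in\widetilde{\mathcal F}$. Add the single test $\mu\{|z|>K\}-\mathbf 1\{|y|>K\}$. All these functions are tests bounded by $2$.

The function $G_{Q,a}$ is $2$-Lipschitz in $a$. It is constant in $a$ on each component of the complement of $\bigcup_{y\in\mathcal Y}[y-1,y+1]$. Thus $Cn/\delta$ values of $a$ suffice at resolution $\delta$. Also, $|G_{Q,a}-G_{Q',a}|\le\int_{-1}^1|Q-Q'|\,dv$. Lemmas 2 and 3 therefore provide nets with

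$$\log|\mathcal G_s|\le C\big(K2^s\log n+V4^s\big),\qquad0\le s\le\lfloor\log_2n\rfloor .$$

Apply Lemma 1 to the next $N$ observations with rounded responses, conditionally on the first $N$. With probability at least $1-t/3$, every test has average expectation at most

$$\varepsilon:=C\left(\sqrt{\frac Vn}\,\log n+\sqrt{\frac{K\log n+\log(1/t)}n}\right).$$

We work on the intersection of the three events.

*The forecast.* Let $\omega=(I,\xi)$, where $I$ is uniform on $\{1,\dots,N\}$ and $\xi$ is independent and uniform on $[0,1]$. With $\mu=\mu_I(x)$ and $w=w(\mu)$, output

$$\nu_\omega(x):=\frac{\mu+w\big(\xi\,\delta_{+\infty}+(1-\xi)\,\delta_{-\infty}\big)}{1+w}.$$

Fix $h\in\mathcal H$ and $f\in\mathcal F$. Write $U:=u_h(\nu_\omega(x),x)$, and let $\bar E$ denote expectation over $(\omega,y,x)$. By convexity, it suffices to bound $\bar E[h(y-U)-h(y-f(x))]$.

If $\psi\le0$ everywhere, then $U=-r(x)$. If $\psi\ge0$ and $\psi\not\equiv0$, then $U=r(x)$ almost surely. In both cases, $U$ is optimal for every $y$. Otherwise,

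$$\psi=D(\Phi-b)$$

for some $D\in(0,2]$, $b\in(0,1)$ and distribution function $\Phi$. The event in (1) is then

$$\int\Phi(z-v)\,\mu(dz)-b+w(\xi-b)>0 .$$

Hence $P_\xi(U>v)=Q_{\Phi,b}(\mu,v)$ for almost every $v\in(-r(x),r(x))$.

*The regret.* Center the loss at the left endpoint by setting

$$\mathcal L(y,u):=-\int_{-r(x)}^u\psi(y-v)\,dv,\qquad\mathcal L(\mu,u):=\int\mathcal L(z,u)\,\mu(dz).$$

Since $\Phi(z)=\int\mathbf 1\{z\ge a\}\,d\Phi(a)$,

$$\bar E\big[\mathcal L(\bar y,U)-\mathcal L(\mu,U)\big]=D\int\bar E\big[G_{Q_{\Phi,b},a}(x,\mu,\bar y)\big]\,d\Phi(a)\le2\varepsilon . \tag{6}$$

Let $\tilde f$ be the proxy of $f$. The same identity, using $-G_{Q,a}$ with $Q=\mathbf 1\{v<\tilde f(x)\}$, gives

$$\bar E\big[\mathcal L(\mu,\tilde f(x))-\mathcal L(\bar y,\tilde f(x))\big]\le2\varepsilon . \tag{7}$$

The action $U$ minimizes $\mathcal L(\mu,\cdot)$ plus a $w$-Lipschitz function over an interval of length at most $2$. The additional test and (5) therefore give

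$$\bar E\big[\mathcal L(\mu,U)-\mathcal L(\mu,\tilde f(x))\big]\le2\bar E[w]\le\frac{2\big(P(|y|>K)+2\zeta+\varepsilon\big)}K+\frac2n . \tag{8}$$

Add (6), (7) and (8). By (5), replacing $\bar y$ with $y$ costs at most $8\zeta$. Replacing $\tilde f$ with $f$ costs at most $E_{y,x}|f-\tilde f|$, which Lemma 3 controls. The three events do not depend on $h$ or $f$, so the theorem follows. □

### A.2 Proof of Theorem 3

After dividing responses and actions by $R$, we may assume that $R=1$. Set

$$\eta:=\min\Big\{\frac13\sqrt{\frac K{n\pi}},\ \frac m{8K}\Big\}.$$

*The distributions.* Draw $\theta_1,\dots,\theta_K$ independently and uniformly from $[\eta,3\eta]$. The input has the law in the statement, and $y=0$ at $\bar x_0$. Given $x=\bar x_s$ with $s\ge1$, the response has the following law.

| Value of $y$ | $-2$ | $2$ | $-(4s+2)$ | $4s+6$ |
|---|---|---|---|---|
| Probability | $(1-m)\frac{1+\theta_s}2$ | $(1-m)\frac{1-\theta_s}2$ | $\frac m2$ | $\frac m2$ |

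These distributions have the required properties. It suffices to bound the regret from below on average over $\theta$.

*The posterior.* Let $N_s^\pm$ count the observations with $x=\bar x_s$ and $y=\pm2$. Put $N_s:=N_s^-+N_s^+$ and $D_s:=N_s^--N_s^+$. Given the data, the $\theta_s$ are independent, with log-concave densities on $[\eta,3\eta]$ proportional to $(1+\theta)^{N_s^-}(1-\theta)^{N_s^+}$. Define

$$\mathcal S:=\{s:\eta|D_s|+3\eta^2N_s\le2\}.$$

We have $\mathbb EN_s\le n\pi/K\le1/(9\eta^2)$ and $\mathbb E|D_s|\le\sqrt{\mathbb EN_s}+3\eta\,\mathbb EN_s$. The expression defining $\mathcal S$ thus has mean at most one. Markov's inequality gives $\mathbb E|\mathcal S|\ge K/2$.

The derivative of the log-density is $(D_s-\theta N_s)/(1-\theta^2)$, and $3\eta\le1/2$. For $s\in\mathcal S$, the log-density therefore varies by at most $6$ over $[\eta,3\eta]$. Consequently,

$$\mathrm{Var}(\theta_s\mid\text{data})\ge c\eta^2\qquad\text{for }s\in\mathcal S. \tag{9}$$

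*The losses.* Draw $(\sigma,f_\sigma)$ as in Definition 3, independently of everything else. For a number $\rho\in(0,\eta]$ chosen below, put

$$\kappa_s:=\frac{1-m}m\big(\theta_s+\rho\sigma_s\mathbf 1\{s\in\mathcal S\}\big),\qquad h(z):=\frac{|z|}2+\sum_{s=1}^K\kappa_s\big(|z|-4s-4\big)_+ .$$

Since $0\le\kappa_s\le4\eta/m\le1/(2K)$, the loss $h$ is even and belongs to $\mathcal H$. It may depend on $\theta$, $\sigma$ and the data, because the regret is a supremum over $\mathcal H$.

For $s\ge1$, every possible response is at distance at least $2$ from all kinks of $h$. Hence $L_h(y,u)=-u\psi(y)$ for $|u|\le1$. Moreover,

$$E[\psi(y)\mid x=\bar x_s]=-\frac{1-m}2\,\theta_s+\frac m2\,\kappa_s=\frac{1-m}2\,\rho\sigma_s\mathbf 1\{s\in\mathcal S\}.$$

The point $\bar x_0$ contributes nothing, since $r(\bar x_0)=0$. It follows that

$$\mathrm{Reg}\ge\frac{\pi(1-m)\rho}{2K}\sum_{s\in\mathcal S}\sigma_s\big(f_\sigma(\bar x_s)-\widehat f_h(\bar x_s)\big). \tag{10}$$

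*The forecast barely responds to $\sigma$.* Condition on the data, on the randomness of the procedure, and on $\omega$. Fix $s$ and $v\in[-1,1]$. At every point of $[-\infty,\infty]$, the derivative $\psi$ is affine in $(\kappa_1,\dots,\kappa_K)$. The event in (1) therefore has the form

$$A_0+\sum_{j=1}^KA_j\theta_j+\rho\sum_{j\in\mathcal S}A_j\sigma_j>0, \tag{11}$$

with coefficients that do not depend on $\theta$ or $\sigma$.

Let $P(\sigma)$ be the posterior probability of (11). Let $P_0$ be the same probability with the last sum removed, and put $\|A\|_{\mathcal S}^2:=\sum_{j\in\mathcal S}A_j^2$. If $\|A\|_{\mathcal S}=0$, then $P(\sigma)=P_0$. Otherwise, $\sum_jA_j\theta_j$ is log-concave, with variance at least $c\eta^2\|A\|_{\mathcal S}^2$ by (9). Lemma 7 bounds its density, so

$$|P(\sigma)-P_0|\le\frac{C_0\,\rho}{\eta\|A\|_{\mathcal S}}\Big|\sum_{j\in\mathcal S}A_j\sigma_j\Big|$$

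for a universal $C_0\ge1$. Using $\mathbb E\sigma_s=0$ and $\mathbb E\sigma\sigma^\top=I$, we obtain

$$E_\sigma[\sigma_sP(\sigma)]=E_\sigma\big[\sigma_s(P(\sigma)-P_0)\big]\le C_0\rho/\eta .$$

Integrating over $v$ in (1), and then over $\omega$ and the randomness of the procedure, gives

$$\mathbb E\big[\sigma_s\widehat f_h(\bar x_s)\mid\text{data}\big]\le2C_0\rho/\eta .$$

Choose $\rho:=\gamma\eta/(4C_0)$, which is at most $\eta$ because $\gamma\le1$. Each summand in (10) then has conditional mean at least $\gamma/2$. Since $\mathbb E|\mathcal S|\ge K/2$ and $m\le1/2$, we conclude that $\mathbb E[\mathrm{Reg}]\ge c\gamma^2\pi\eta$. □

### A.3 Proofs of Theorem 1 and Corollary 1

**Lemma 4** (ReLU units are rich). *Let $k\ge2$ be even, $K\le2^k$ and $d\ge2k$. For every $R>0$, the ReLU network class is $(K,R,ck^{-3/2})$-rich.*

*Proof.* Since $\binom{2k}k\ge2^k$, there are distinct $k$-element subsets $T_1,\dots,T_K$ of $\{1,\dots,2k\}$. Put $\bar x_0:=0$ and $\bar x_s:=R\mathbf 1_{T_s}/\sqrt k$. For independent uniform signs $\epsilon_i$, define

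$$f_\sigma(x):=\Big(\frac1{\sqrt{2k}}\sum_{i\le2k}\epsilon_ix_i\Big)_+,\qquad\sigma_s:=(-1)^{k/2-1}\prod_{i\in T_s}\epsilon_i .$$

A nonnegative value passes unchanged through ReLU layers with a single unit weight, so $f_\sigma\in\mathcal F$ at every depth. The $\sigma_s$ are centered and orthonormal.

For an even integer $j$, direct calculation gives $\mathbb E[\epsilon_1\epsilon_2(j+\epsilon_1+\epsilon_2)_+]=\frac12\mathbf 1\{j=0\}$. When $k-2$ signs sum to zero, their product is $(-1)^{k/2-1}$. Thus

$$\mathbb E[\sigma_sf_\sigma(\bar x_s)]=\frac R{2\sqrt2\,k}\,\mathbb P\Big(\sum_{i\le k-2}\epsilon_i=0\Big)\ge cRk^{-3/2}.\qquad\square$$

*Proof of Theorem 1.* For $1\le R\le n^{1/p}$, define

$$K(R):=\min\big\{(nR^{-p})^{1/3},\ (nR^{p-2q})^{1/(2q+3)}\big\},\qquad\varphi(R):=R^{1-p/2}\sqrt{\frac{\max\{1,K(R)\}}n}.$$

The function $\log\varphi$ is piecewise affine in $\log R$. Its maximum is attained at an endpoint or where the two terms in $K(R)$ cross. They cross in $[1,n^{1/p})$ exactly when $q<p$, at $R_*:=n^{q/(pq+3p-3q)}$. Substitution gives

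$$\varphi(n^{1/p})=n^{-\frac{p-1}p},\qquad\varphi(1)=n^{-\frac{q+1}{2q+3}},\qquad\varphi(R_*)=n^{-\frac{pq+p-2q}{pq+3p-3q}}.$$

Hence $\max_R\varphi(R)=n^{-\alpha(p,q)}$. In the rest of this proof, constants may depend on $p$ and $q$.

*Upper bound.* Divide the inputs into the unit ball, with $R=1$, and the shells $\{R/2<\|x\|_2\le R\}$ for dyadic $R\in[2,n^{1/p}]$. Use any forecast on the remaining inputs. Their contribution is at most

$$2E_{y,x}\big[\|x\|_2\mathbf 1\{\|x\|_2>n^{1/p}/2\}\big]\le Cn^{-(p-1)/p}.$$

Consider a region of radius $R$ and probability $\pi\le2^pR^{-p}$. Given the number $M$ of observations in it, these are i.i.d. from the conditional law. Divide responses and functions by $R$. The class $\mathcal H$ is invariant under $h\mapsto h(R\,\cdot)/R$, and Lemma 8 bounds the rescaled Rademacher complexity by $C\sqrt{\ell/M}$.

Apply Theorem 2 with $t=1/n$ and $K=\max\{2,\lceil K(R)\rceil\}$, using the trivial bound if $M<4$. Since $\mathbb E[1/(M+1)]\le1/(n\pi)$, the region contributes at most

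$$C\sqrt\ell\,\log^2n\cdot R\sqrt{\frac{K\pi}n}+\frac{CR}K\,\mathbb P\big(x\text{ in the region},\ |y|>KR\big)$$

to $\mathbb E[\mathrm{Reg}]$. The first term is at most $C\sqrt\ell\,\varphi(R)\log^2n$.

In this region, $|y|>KR$ implies $|y-f^*(x)|>KR/2$. The probability in the second term is therefore at most $C\min\{R^{-p},(KR)^{-q}\}$. Because $K\ge K(R)$,

$$\frac{\min\{R^{-p},(KR)^{-q}\}}K\le\sqrt{\frac{KR^{-p}}n}.$$

So the second term is at most $C\varphi(R)$. Summing over the $O(\log n)$ regions proves the upper bound.

*Lower bound at $R=n^{1/p}$.* Let $x=n^{1/p}e_1$ with probability $1/(2n)$, and $x=0$ otherwise. Let $y=\pm(x_1)_+$, with one unknown uniform sign. Both laws are noiseless and belong to $\mathcal P(p,q)$.

With probability at least $1/2$, the sample contains only zeros. On this event, the regret for the absolute loss, averaged over the sign, is at least $n^{1/p}/(2n)$. This gives the lower bound $c\varphi(n^{1/p})$.

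*Lower bound at $R=1$, and at $R=R_*$ when $q<p$.* In these cases $K(R)\ge1$ and $R^{q-p}\le1$. Take

$$K:=\lceil K(R)\rceil,\qquad m:=\frac16\sqrt{\frac{K^3R^p}n}\le\frac12,\qquad\pi:=\pi_0R^{-p},$$

where $\pi_0\in(0,1]$ is a constant. Let $k$ be the smallest positive even integer with $2^k\ge K$. Since $K\le2n^{1/3}$, we have $2k\le d$. Lemma 4 thus applies with $\gamma\ge c\log^{-3/2}n$.

The distribution supplied by Theorem 3 satisfies $E_{y,x}\|x\|_2^p=\pi_0$. For $q>0$, it also satisfies

$$E_{y,x}|y|^q\le\pi R^q\big(2^q+m(10K)^q\big)\le C\pi_0\left(R^{q-p}+\sqrt{\frac{K^{2q+3}R^{2q-p}}n}\right)\le C\pi_0 .$$

For small $\pi_0$, it belongs to $\mathcal P(p,q)$ with $f^*=0$. Theorem 3 gives

$$\mathbb E[\mathrm{Reg}]\ge c\gamma^2R^{1-p}\sqrt{KR^p/n}\ge c\,\varphi(R)/\log^3n .$$

These choices cover all candidates for the maximum of $\varphi$. □

*Proof of Corollary 1.* Restrict the class to the unit ball. Apply Theorem 2 with $K=1$, together with Lemma 8. □

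### A.4 Proofs of Propositions 1 and 2 and Corollary 2

*Proof of Proposition 1.* For $a\in[-\infty,\infty)$, let $\lambda_a(y,u):=\int_0^u\mathbf 1\{y-v\ge a\}\,dv$. Then

$$L_h=-\psi(-\infty)\,\lambda_{-\infty}-\int\lambda_a\,d\psi(a).$$

Writing $P_n$ for the empirical measure, we obtain

$$\mathrm{Reg}^{\mathrm{ERM}}\le6\sup_{a,f}\big|(P_n-E_{y,x})\,\lambda_a(y,f(x))\big|.$$

Symmetrize and condition on the data. As in the proof of Theorem 2, $O(n^2)$ values of $a$ suffice up to error $1/n$.

For each $a$, the map $u\mapsto\lambda_a(y,u)$ is $1$-Lipschitz and vanishes at zero. By contraction, the Rademacher supremum over $f$ has mean at most $2\overline{\mathfrak R}_n$. Changing one sign changes it by at most $2/n$. The bounded differences inequality shows that maximizing over the $O(n^2)$ thresholds adds at most $C\sqrt{\log(n)/n}$ in expectation. This proves the first claim.

For networks, split the symmetrized sum over the regions used in Theorem 1. By the same argument, a region of radius $R$ contributes at most $C_p\sqrt{\ell\log n}\,R^{1-p/2}/\sqrt n$. The remaining inputs contribute at most $C_pn^{-(p-1)/p}$. Summing proves the second claim. □

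*Proof of Proposition 2.* Take a constant input. Draw $z_1,\dots,z_M$ independently and uniformly from $[0,B]$, and let $y$ be uniform on these points. Given the data and the sampled indices, the unobserved points remain uniform on $[0,B]$.

Let $h'=1$ within distance $1$ of an unobserved point, and $h'=-1$ elsewhere. The expected mass that $\nu_\omega$ places within distance $2$ of these points is at most $4M/B$. Whenever this mass is below $1/2$, the predicted risk is strictly increasing on $[-1,1]$, so the Bayes action is $-1$. Therefore $\mathbb E|\widehat f_h+1|\le16M/B$.

The true excess risk of $-1$ over $1$ is

$$E_{y,x}\int_{-1}^1h'(y-v)\,dv\ge2-4n/M .$$

Hence the average regret is at least $2-4n/M-16M/B$. Let $B\to\infty$ and then $M\to\infty$. □

*Proof of Corollary 2.* The loss $h_\tau$ is convex and $h'(\tau)$-Lipschitz, so its excess risk is at most $h'(\tau)\,\mathrm{Reg}$. The derivative of $h-h_\tau$ at $z$ has absolute value $(h'(|z|)-h'(\tau))_+$. The two residuals differ by at most $2r(x)$ and have absolute value at most $|y|+r(x)$. The mean value theorem gives the second term. □

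## B Classical Results

**Lemma 5** (Covering numbers; Alon et al., 1997; Srebro et al., 2010). *For a class with values in $[-1,1]$ and $1/(16n)\le\delta\le1$,*

$$\log\mathcal N(\delta)\le C\big(1+n\overline{\mathfrak R}_n^2/\delta^2\big)\log^2n .$$

Indeed, suppose that $k\le n$ points are shattered with margin $\delta/4$. Repeating each point $\lfloor n/k\rfloor$ times and applying Khintchine's inequality gives $\overline{\mathfrak R}_n\ge c\delta\sqrt{k/n}$. For the largest such $k$, Theorem 12.8 of Anthony & Bartlett (1999) gives $\log\mathcal N(\delta)\le C(1+k)\log^2n$.

**Lemma 6** (Margin bound; Anthony & Bartlett, 1999, Chapter 10). *Let $2N\le n$ and let $x_1,\dots,x_N$ be i.i.d. With probability at least $1-t$, all $f,f'\in\mathcal F$ with $\max_{i\le N}|f(x_i)-f'(x_i)|\le\delta$ satisfy*

$$P_x\big(|f-f'|>2\delta\big)\le C\,\frac{\log\mathcal N(\delta/8)+\log(2/t)}N .$$

This is the bound for classifiers with no margin errors, applied to the functions $3\delta/2-|f-f'|$ with margin $\delta/2$.

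**Lemma 7** (Log-concave densities; Lovász & Vempala, 2007, Section 5). *A linear combination of independent real log-concave random variables is log-concave. If its variance is $s^2>0$, its density is bounded by $1/s$.*

**Lemma 8** (Golowich et al., 2020, Theorem 1). *The network class of Section 2, restricted to $\|x\|_2\le R$, satisfies*

$$\overline{\mathfrak R}_n\le\frac{R\big(\sqrt{2\log(2)(\ell+1)}+1\big)}{\sqrt n}.$$
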